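\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\def\bib{\vskip6pt\par\noindent\hangindent=0.5 true cm\hangafter=1}
\def\mA{\mathcal{A}}
\def\mB{\mathcal{B}}
\def\mG{\mathcal{G}}
\def\mL{\mathcal{L}}
\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE The exact cost of exploring model uncertainty by projection:}

\vspace{3mm}
{\LARGE log-concave priors double the noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bayesian projection methods describe model uncertainty by sampling from the posterior in an encompassing model and mapping each draw to a submodel. We determine how well this can work in the Gaussian linear model when the encompassing prior is log-concave. For every design and every finite weighted set of candidate parameters, the largest expected posterior probability of the true candidate, over all log-concave priors and all projections, equals the success probability of the optimal selector when the noise variance is doubled. A flat prior with a Kullback-Leibler projection attains this value, so no log-concave shrinkage prior improves on it. In sparse regression with a Gaussian design, selection consistency of a projection posterior consequently requires exactly twice the information-theoretic sample size, and the lasso projection attains this threshold. Below it, for a growing number of active variables, the expected probability of the true model decays faster than any power of the number of predictors. Estimating prior hyperparameters or tuning the projection does not restore consistency. Pooling $m$ draws before projecting reduces the factor two to exactly $1+1/m$. The proof rests on a new comparison between exponential tilts of a strongly log-concave measure and Gaussian shifts, valid for any number of hypotheses.
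\end{abstract}

\noindent
{\it Keywords}: Bayesian variable selection, Kullback-Leibler projection, lasso, log-concave prior, model uncertainty, stochastic localization.

\section{Introduction}

Nott and Leng (2009), building on Goutis and Robert (1998) and Dupuis and Robert (2003), proposed a way to explore model uncertainty without a prior on the model space. One fits a single encompassing model and applies a lasso-type Kullback-Leibler projection to each posterior draw. The projected draws have different patterns of zeros, and their frequencies define a distribution on models. With a normal or Laplace prior, the method involves only log-concave sampling and convex optimization. Nott and Leng proved that the induced distribution concentrates on the true model when the dimension and the true parameter are fixed. They noted that it is not a formal posterior on models, but suggested that it could be used in much the same way. This leaves open what is lost by the substitution, and whether a better prior or a better projection could avoid the loss.

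In this paper we answer both questions for log-concave priors in the Gaussian linear model. The loss is exactly that of doubling the noise variance, and no choice of prior or projection reduces it. The result (Theorem 1) is an identity which holds for every sample size, design and finite set of candidates. It converts any lower bound for identifying a Gaussian mean into a lower bound for all such projection methods. In particular, there is a range of sample sizes, spanning a factor of two, in which the data identify the true sparse model but every such projection posterior gives it negligible probability (Theorem 2).

There is now a large literature on sparsifying a continuous posterior, including Bondell and Reich (2012), Hahn and Carvalho (2015) and the projection predictive methods of Piironen {\it et al.} (2020). McLatchie {\it et al.} (2025) review the latter and study the calibration of projected posteriors by simulation. Castillo {\it et al.} (2015) showed that the unprojected Bayesian lasso posterior contracts too slowly. Pal and Ghosal (2024a,b) showed that lasso projections of a conjugate normal posterior achieve good contraction rates and sign consistency, and that suitably modified credible sets have correct coverage. These results concern particular priors and projections. We know of no earlier result which identifies the best performance possible over all of them.

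The closest results come from work on privacy. Wang {\it et al.} (2015) and Foulds {\it et al.} (2016) observed that, in the Bernstein-von Mises regime, one posterior draw has twice the variance of an efficient estimator. That statement concerns a fixed prior in fixed dimension, where the prior is asymptotically irrelevant. It does not address a shrinkage prior designed for a high-dimensional problem. Gopi {\it et al.} (2022) proved that two strongly log-concave distributions with a Lipschitz log-ratio are no easier to distinguish than two corresponding Gaussians. Their theorem gives the two-hypothesis case of our Lemma 1. Model selection involves a very large number of hypotheses at once, and we need a comparison which is exact in that setting. Our proof uses the stochastic localization of Eldan (2013), in the form given by El Alaoui and Montanari (2022), and the interpolation idea of Slepian (1962). Mourtada (2023) and Aishwarya and Li (2024) proved related comparisons, for the Wills functional and for entropy, between two Gaussian location families.

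Section 2 fixes notation and Section 3 states the main theorem. Section 4 gives the sharp threshold for consistent selection, and Section 5 extends it to estimated hyperparameters and tuning parameters. Generalized linear models are considered in Section 6. Section 7 gives an example and Section 8 concludes. Proofs are in the Appendix.

\section{Projection posteriors on the model space}

\subsection{Method of Nott and Leng}

Let $y\sim N(X\beta,\sigma^2I_n)$, where $X$ is an arbitrary $n\times p$ matrix. Write $P_X$ for the orthogonal projection onto the column space of $X$, and $\mA(\beta)=\{j:\beta_j\neq0\}$. Given a prior $\pi$, consider
\begin{equation}
\Pi_y(db)\propto\exp\left(-\frac{\|y-Xb\|^2}{2\tau^2}\right)\pi(db). \label{post}
\end{equation}
The ordinary posterior has $\tau=\sigma$. Other values of $\tau>0$ correspond to tempering or to a misspecified variance. In penalized form, the lasso projection of a draw $b$ is
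\begin{equation}
b'=\arg\min_{u\in\R^p}\ \tfrac12\|Xb-Xu\|^2+\gamma\|u\|_1, \label{lasso}
\end{equation}
and the projection posterior on models is the law of $\mA(b')$ under $\Pi_y$. Nott and Leng also use adaptive lasso weights $1/|b_j|$, elastic net constraints, and non-negative garotte projections which respect heredity.

\subsection{Priors, rules and a benchmark}

A {\it log-concave prior} is a nonzero measure $e^{-V(b)}db$ on an affine subspace of $\R^p$, where $V$ is convex and may take the value $+\infty$. It may be improper, provided (\ref{post}) is proper for all $y$. The class contains normal, Laplace and elastic net priors, their group and fused versions, and their restrictions to convex sets. By the {\it flat prior} we mean Lebesgue measure on the row space of $X$. It gives $Xb\mid y\sim N(P_Xy,\tau^2P_X)$.

A {\it rule} is any measurable map $T$, possibly randomized, from one or more draws to a set of models. It may depend on the design and the prior, but it sees $y$ only through the draws. All the projections above are rules, as are thresholding and best subset selection applied to a draw.

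Fix candidate parameters $\beta^1,\dots,\beta^M$, for example one from each of $M$ models, and positive weights $w_i$ summing to one. Put $\theta_i=X\beta^i$, and let $\Pr_i$ and $E_i$ refer to $\beta=\beta^i$. With $\varphi_v$ the $N(0,vI_n)$ density, define
\[
C(v)=\int\max_{i}\,w_i\varphi_v(z-\theta_i)\,dz .
\]
This is the largest weighted probability of identifying $i$ from an observation $z\sim N(\theta_i,vI_n)$. It is nonincreasing in $v$. No procedure based on $y$ has success probability above $C(\sigma^2)$. The formal Bayesian posterior $w(i\mid y)$ on the candidates satisfies
\begin{equation}
\sum_i w_iE_i\,w(i\mid y)=E\sum_i w(i\mid y)^2\geq\Big\{E\max_i w(i\mid y)\Big\}^2=C(\sigma^2)^2, \label{bayes}
\end{equation}
where $E$ refers to the marginal law of $y$. It therefore concentrates on the truth whenever any procedure can find the truth.

\section{The cost of projecting a draw}

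\noindent
{\bf Theorem 1.} {\it Given $y$, let $b_1,\dots,b_m$ be drawn successively from posteriors of the form (\ref{post}) with log-concave priors. The prior used for each draw may depend on the earlier draws. Put $v=\sigma^2+\tau^2/m$. Then for every rule $T$,
\begin{equation}
\sum_{i=1}^M w_i\Pr\nolimits_i\{T(b_1,\dots,b_m)=i\}\leq C(v). \label{main}
\end{equation}
Also, if $i$ is random with law $w$, the mutual information between $i$ and $(b_1,\dots,b_m)$ is at most that between $i$ and $z\sim N(\theta_i,vI_n)$.

Equality holds in (\ref{main}) for the flat prior and the rule which minimizes $\|X\bar b-X\beta^i\|^2-2v\log w_i$, where $\bar b$ is the average of the draws. In particular, for the ordinary posterior,
\begin{equation}
\max_{\pi\ \text{log-concave}}\ \max_T\ \sum_{i=1}^M w_i\,E_i\,\Pi_y\{T(b)=i\}=C(2\sigma^2). \label{identity}
\end{equation}}

The quantity maximized in (\ref{identity}) is the expected probability which the projection posterior gives to the truth. The prior may be designed with full knowledge of the candidates and their weights, and it still cannot beat the flat prior. With equal weights, the optimal rule is the Kullback-Leibler projection onto the candidate set. When the candidates belong to distinct models, $C(2\sigma^2)$ also bounds the worst-case probability of the true model over any parameter set containing them.

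The case $M=2$ gives a limit on inclusion probabilities.

\vspace{3mm}\noindent
{\bf Corollary 1.} {\it For a log-concave prior and any event $D$, such as the event that the projection includes a given variable, let $q(\beta)=E_\beta\Pi_y(D)$. With $\Phi$ the standard normal distribution function,
\[
q(\beta')\leq\Phi\left(\Phi^{-1}(q(\beta))+\frac{\|X(\beta'-\beta)\|}{\sqrt{\sigma^2+\tau^2}}\right)\quad\text{for all }\beta,\beta'.
\]}

Theorem 1 would be immediate if a posterior draw could be simulated from a noisier copy of the data. This is possible only in the Gaussian case. It fails, for example, for the Bayesian lasso with an orthogonal design.

\vspace{3mm}\noindent
{\bf Proposition 1.} {\it Suppose that a single Markov kernel, applied to $z\sim N(X\beta,(\sigma^2+\tau^2)I_n)$, reproduces the marginal law of $Xb$ for every $\beta$. Then the posterior of $Xb$ is normal, possibly degenerate.}

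\vspace{3mm}
The proof of Theorem 1 has two steps. The first treats the data as one of $M$ known vectors. We reveal the draw gradually through a Gaussian channel, and show that the $M$ posteriors never separate faster than $M$ Gaussians would. The second step accounts for the noise in the data. Under hypothesis $i$ we give the selector the extra vector $d=y-c\theta_i$, which is a Gaussian observation with mean $(1-c)\theta_i$. Given $d$, the data are one of the $M$ known vectors $d+c\theta_i$, so the first step applies. For one ordinary draw, the total precision is $\{(1-c)^2+c^2\}/\sigma^2$. The choice $c=1/2$ gives $1/(2\sigma^2)$.

The theorem also shows how far from log-concave a prior must be to avoid the loss. Suppose only that $V(b)+\eta\|Xb\|^2/(2\tau^2)$ is convex for some $\eta<1$. Then the law of $(1-\eta)b$ has the form (\ref{post}), with a log-concave prior and with $\tau^2$ replaced by $(1-\eta)\tau^2$. The bound for one draw becomes $C(\sigma^2+(1-\eta)\tau^2)$. So a prior can come close to $C(\sigma^2)$ only by cancelling, somewhere, almost all of the curvature of the log-likelihood.

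\section{Consistent model selection}

Now let $X$ have independent $N(0,1)$ entries, independent of the noise. Let $\mB$ be the set of vectors with exactly $s$ nonzero entries, each of absolute value at least $a$. We keep $\sigma$, $\tau$ and $m$ fixed, and let $n$, $s$ and $a$ vary with $p\to\infty$ so that
\[
1\leq s\leq p/2,\qquad s\log p=o(n).
\]
This allows $p$ to be much larger than $n$. Define
\[
n^*=\frac{2\sigma^2\left(\sqrt{\log p}+\sqrt{\log s}\right)^2}{a^2},\qquad \kappa=1+\frac{\tau^2}{m\sigma^2}.
\]
The quantity $n^*$ is the familiar threshold for recovering the support from $y$. See Wainwright (2009), Genovese {\it et al.} (2012) and Ndaoud and Tsybakov (2020) for results of this kind. The version we need is proved in Lemmas 3 and 4.

\vspace{3mm}\noindent
{\bf Theorem 2.} {\it (a) Suppose $\limsup n/n^*<\kappa$. Let $S$ be uniform over subsets of size $s$, and let $\beta$ equal $a$ on $S$ and zero elsewhere. Then, uniformly over log-concave priors and rules, both of which may depend on $X$,
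\[
\Pr\{T(b_1,\dots,b_m)=S\}\to0 .
\]
If $s\to\infty$, this probability is $O(p^{-k})$ for every fixed $k$.

(b) Suppose $\liminf n/n^*>\kappa$. Use the flat prior, and let $b'$ be the lasso projection (\ref{lasso}) of $\bar b$ with $\gamma=(1+\delta)\sigma\sqrt{2\kappa n\log p}$. If $\delta>0$ is fixed and small enough, then
\[
\inf_{\beta\in\mB}\Pr\nolimits_\beta\{\mA(b')=\mA(\beta)\}\to1 .
\]}

For the ordinary projection posterior, $m=1$ and $\kappa=2$. The lasso projection of Nott and Leng, used with a flat prior, therefore has the best threshold of any projection of any log-concave posterior. That threshold is $2n^*$.

Suppose that $s\to\infty$ and $n/n^*\to r\in(1,2)$ in the setting of part (a). The lasso applied to $y$ finds $S$ with probability tending to one. By (\ref{bayes}), the formal Bayesian posterior concentrates on $S$. Yet if polynomially many draws from a log-concave posterior are projected one at a time, then with probability tending to one {\it the true model does not appear even once}. This follows from part (a) and a union bound. A table of the most frequently visited models will then omit a model which the data identify.

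Part (b) gives a remedy. Averaging any fixed number $m>1/(r-1)$ of draws before projecting recovers $S$. As $m\to\infty$ this becomes the plug-in projection, which Nott and Leng related to the preconditioning of Paul {\it et al.} (2008). Part (a) shows that no other way of combining $m$ draws has a lower threshold.

\section{Hyperparameters and tuning}

In practice the shrinkage parameter and the variance are estimated, and the penalty in the projection is chosen from the data. This does not remove the loss. Consider priors on $\R^p$ proportional to
\[
\exp\Big\{-\sum_{k=1}^K\lambda_kV_k(b)\Big\},
\]
where $K$ is fixed, the $V_k$ are convex, $V_k\geq V_k(0)=0$, and the posteriors are proper. Write $h=(\tau^{-2},\lambda_1,\dots,\lambda_K)$, and write $\Pi_{y,h}$ for (\ref{post}). We let $h$ be an arbitrary randomized function of $(X,y)$, and then draw $b$ from $\Pi_{y,h}$. This covers cross-validation, empirical Bayes and full hierarchical Bayes, including the Bayesian lasso of Park and Casella (2008).

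\vspace{3mm}\noindent
{\bf Theorem 3.} {\it Let $X$, $S$ and $\beta$ be as in Theorem 2(a), with $s\to\infty$. Suppose that, with probability tending to one, all entries of $h$ lie in $[e^{-p},e^p]$ and $\tau\geq\tau_0$, where $\tau_0>0$ is fixed. Let $\mL(b)$ be any list of at most $p^L$ models computed from $b$ and $X$, with $L$ fixed. If $\limsup n/n^*<1+\tau_0^2/\sigma^2$, then
\[
\Pr\{S\in\mL(b)\}\to0 .
\]}

If the variance is not asymptotically underestimated, $\tau_0$ can be taken arbitrarily close to $\sigma$, and the barrier is again $2n^*$. The list may contain the projections of $b$ for all penalties in a grid of polynomial size. So the conclusion holds when the penalty is chosen from such a grid by relative explanatory power, and even when it is chosen by an oracle who knows $S$.

\section{Generalized linear models}

The factor two also appears in the fixed-dimensional setting of Nott and Leng's consistency theorem, once the competing parameters are at distance $n^{-1/2}$. Let the log-likelihood be $\sum_{l=1}^n\{y_lx_l^T\beta-H(x_l^T\beta)\}$, where the cumulant function $H$ is finite on $\R$, as in logistic and Poisson regression. Let $p$ be fixed and the covariates be bounded. Assume that $n^{-1}\sum_lH''(x_l^T\beta^0)x_lx_l^T$ converges to a positive definite matrix $J$.

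\vspace{3mm}\noindent
{\bf Theorem 4.} {\it Let $\pi_n$ be any sequence of log-concave priors whose posteriors are consistent at $\beta^0$, and let $b$ be one posterior draw. Let $\beta^i=\beta^0+t_i/\sqrt n$ for fixed $t_1,\dots,t_M$. For any rules $T_n$,
\[
\limsup_{n\to\infty}\sum_iw_i\Pr\nolimits_i\{T_n(b)=i\}
\]
is at most the largest weighted probability of identifying $i$ from one $N(t_i,2J^{-1})$ observation.}

\vspace{3mm}
The priors may shrink on the scale $n^{-1/2}$ or more strongly, so no Bernstein-von Mises approximation is assumed. For a fixed prior with a positive continuous density, that approximation holds and shows that the bound is attained.

Some restriction on the dimension is needed for discrete responses. Take logistic regression with $X$ of rank $n$ and a $N(0,gI_p)$ prior. As $g\to\infty$, the posterior of $b/\sqrt g$ converges to a standard normal law restricted to the cone where $\mathrm{sign}(Xb)=2y-1$. In the limit one draw determines $y$, and nothing is lost.

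\section{An example}

The effect can be large at moderate dimensions. Let $X$ have orthonormal columns, let $\sigma=\tau=1$, and give equal weight to the $2^p$ vectors in $\{0,a\}^p$. The optimal selector thresholds each coordinate at $a/2$, so
\[
C(v)=\Phi\left(\frac{a}{2\sqrt v}\right)^p .
\]
Take $p=1000$ and $a=8$. The best selector finds the true model with probability $C(1)\approx0.97$. By (\ref{bayes}), the formal Bayesian posterior gives that model expected probability above $0.93$. No projection of a log-concave posterior gives it expected probability above $C(2)\approx0.096$. Projecting the average of ten draws under the flat prior succeeds with probability $C(1.1)\approx0.93$.

\section{Conclusion}

As a description of which model is true, a projected log-concave posterior can do no better than an optimal selector given half the data. The loss arises because draws are projected separately. It does not apply to summaries of the whole posterior, such as its mean or its modal projected model. Avoiding it requires pooling draws, lowering the temperature, or using a prior which is far from log-concave. The last option includes the horseshoe priors often used in projection predictive inference, which our bound does not cover. It would be of interest to know which of those priors attain the threshold $n^*$ after projection when $p$ is much larger than $n$.

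\section*{Appendix}

\subsection*{A comparison of experiments}

Call $\Psi:[0,\infty)^M\to\R$ {\it admissible} if it is continuous, convex, positively homogeneous of degree one and submodular. The last property means that
\[
\Psi(x\vee x')+\Psi(x\wedge x')\leq\Psi(x)+\Psi(x').
\]
An admissible function is bounded in absolute value by a multiple of $\sum_ix_i$. Two examples are
\begin{equation}
\max_i w_ix_i\qquad\text{and}\qquad\sum_iw_ix_i\log\frac{x_i}{\sum_jw_jx_j}. \label{examples}
\end{equation}
Write $\circ$ for the coordinatewise product. If $\Psi$ is admissible and $\xi$ is an integrable random vector with nonnegative entries, then $x\mapsto E\Psi(\xi\circ x)$ is admissible.

For a family $P=(P_1,\dots,P_M)$ of probability measures with densities $f_i$, put $\Psi[P]=\int\Psi(f_1,\dots,f_M)$. By homogeneity this does not depend on the dominating measure. By Jensen's inequality it cannot increase when the same Markov kernel is applied to every $P_i$. The examples (\ref{examples}) give the optimal probability of identification and the mutual information.

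Write $P\preceq Q$ if $\Psi[P]\leq\Psi[Q]$ for all admissible $\Psi$. Let $\mG(u_i)$ denote the family $N(u_i,I)$, $i=1,\dots,M$. By sufficiency and Euclidean invariance, $\Psi[\mG(u_i)]$ depends only on the distances $\|u_i-u_j\|$, whatever the dimension.

We use two classical facts. Linear images of log-concave measures are log-concave (Pr\'ekopa, 1973). A probability measure proportional to $e^{-\rho\|\mu\|^2/2}$ times a log-concave measure has covariance at most $\rho^{-1}I$ (Brascamp and Lieb, 1976).

\vspace{3mm}\noindent
{\bf Lemma 1.} {\it Let $\nu$ be a probability measure on $\R^n$ proportional to $e^{-\|\mu\|^2/2}$ times a log-concave measure. Define $\nu_u(d\mu)=e^{\ip u\mu-\Lambda(u)}\nu(d\mu)$, where $\Lambda(u)$ is the log normalizing constant. Then $(\nu_{u_1},\dots,\nu_{u_M})\preceq\mG(u_i)$ for all $u_1,\dots,u_M$.}

\vspace{2mm}\noindent
{\it Proof.} First replace $\Psi$ by $E\Psi(x_1e^{\epsilon Z_1},\dots,x_Me^{\epsilon Z_M})$, with the $Z_i$ independent standard normal. This is a Gaussian convolution in the variables $\log x_i$. It is admissible and smooth on $(0,\infty)^M$, and its derivatives in those variables are bounded by multiples of $\sum_ix_i$. Dominated convergence as $\epsilon\to0$ shows that it suffices to treat such functions.

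{\it The Gaussian side.} For a standard Brownian motion $B$ in $\R^n$ and $0\leq r\leq1$, let
\[
F(r,x)=E\,\Psi\Big(\big(x_ie^{\ip{u_i}{B_r}-r\|u_i\|^2/2}\big)_{i\leq M}\Big).
\]
Then $F(0,\cdot)=\Psi$ and $F(1,\mathbf 1)=\Psi[\mG(u_i)]$. Each $F(r,\cdot)$ is admissible and obeys the same kind of derivative bounds, uniformly in $r$. Put $D_{ij}=x_ix_j\partial_i\partial_jF$. It\^o's formula gives
\[
\partial_rF=\tfrac12\sum_{i,j}D_{ij}\ip{u_i}{u_j}.
\]
Submodularity gives $D_{ij}\leq0$ for $i\neq j$. Since $\partial_iF$ is homogeneous of degree zero, $\sum_jD_{ij}=0$. Hence, for any vectors $g_1,\dots,g_M$,
\begin{equation}
\sum_{i,j}D_{ij}\ip{g_i}{g_j}=\sum_{i<j}|D_{ij}|\,\|g_i-g_j\|^2. \label{lap}
\end{equation}

{\it Localization.} Let $\mu\sim\nu$ be independent of $B$, and put $Y_t=t\mu+B_t$. Define
\[
N_t(z)=\int e^{\ip z{\mu}-t\|\mu\|^2/2}\,\nu(d\mu),\qquad a_t=\nabla\log N_t .
\]
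By Bayes' formula, the conditional law of $\mu$ given $(Y_{t'})_{t'\leq t}$ is proportional to $e^{\ip{Y_t}\mu-t\|\mu\|^2/2}\nu(d\mu)$. Its mean is $a_t(Y_t)$. Thus $dY_t=a_t(Y_t)\,dt+dW_t$, where the innovation process $W$ is a Brownian motion in the filtration of $Y$. The Jacobian of $a_t$ is the covariance of a measure proportional to $e^{-(1+t)\|\mu\|^2/2}$ times a log-concave measure. So $a_t$ is Lipschitz with constant $1/(1+t)$.

Consider the likelihood ratio martingales
\[
L^i_t=E\big[e^{\ip{u_i}\mu-\Lambda(u_i)}\mid(Y_{t'})_{t'\leq t}\big]=e^{-\Lambda(u_i)}\frac{N_t(Y_t+u_i)}{N_t(Y_t)} .
\]
They start at one and are bounded in $L^2$. Since $Y_t/t\to\mu$, they converge almost surely to $L^i_\infty=e^{\ip{u_i}\mu-\Lambda(u_i)}$. The identity $\partial_tN_t+\frac12\Delta N_t=0$ gives, for each fixed $u$,
\[
d\log N_t(Y_t+u)=\ip{a_t(Y_t+u)}{dY_t}-\tfrac12\|a_t(Y_t+u)\|^2dt .
\]
It follows that
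\[
dL^i_t=L^i_t\ip{g_i}{dW_t},\qquad g_i=a_t(Y_t+u_i)-a_t(Y_t).
\]
The Lipschitz bound gives $\|g_i\|\leq\|u_i\|$ and $\|g_i-g_j\|\leq\|u_i-u_j\|/(1+t)$.

{\it Comparison.} By It\^o's formula and (\ref{lap}), the drift of $F(1/(1+t),L_t)$ is
\[
\frac12\sum_{i<j}|D_{ij}|\left(\|g_i-g_j\|^2-\frac{\|u_i-u_j\|^2}{(1+t)^2}\right)\leq0 .
\]
The stochastic integral is a martingale, because its integrand is bounded by a multiple of $\sum_iL_t^i$. Therefore $EF(1/(1+t),L_t)\leq F(1,\mathbf 1)$. By Doob's inequality $\sup_tL^i_t$ is integrable. Letting $t\to\infty$ and using dominated convergence gives $E\Psi(L_\infty)\leq F(1,\mathbf 1)$, which is the claim. \hfill$\Box$

\vspace{3mm}\noindent
{\bf Lemma 2.} {\it Under hypothesis $i$, let $\omega\sim P_i$ and $\omega'\mid\omega\sim K_i(\omega,\cdot)$. Suppose that $P\preceq\mG(u_i)$, and that $(K_i(\omega,\cdot))_i\preceq\mG(u_i')$ for every $\omega$. Then the family of laws of $(\omega,\omega')$ is $\preceq\mG((u_i,u_i'))$.}

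\vspace{2mm}\noindent
{\it Proof.} Let $f(\omega)$ and $k(\omega,\omega')$ be the vectors of densities. Let $\xi$ and $\xi'$ be independent copies of the likelihood ratio vectors of $\mG(u_i)$ and $\mG(u_i')$ relative to $N(0,I)$, evaluated under $N(0,I)$. For fixed $\omega$, the function $x\mapsto\Psi(f(\omega)\circ x)$ is admissible. So is $x\mapsto E\Psi(x\circ\xi')$. Applying the two assumptions in turn,
\[
\iint\Psi(f\circ k)\leq\int E\Psi(f\circ\xi')\leq E\Psi(\xi\circ\xi').
\]
The right side is $\Psi[\mG((u_i,u_i'))]$. \hfill$\Box$

\subsection*{Proofs for Section 3}

\noindent
{\it Proof of Theorem 1.} For a log-concave prior, let $\nu$ be the law of $\mu=Xb/\tau$ under $\Pi_0$. By Pr\'ekopa's theorem it satisfies the hypothesis of Lemma 1. Moreover
\[
\frac{d\Pi_y}{d\Pi_0}(b)=\exp\{\ip{y/\tau}\mu-\Lambda(y/\tau)\}.
\]
So for any fixed vectors $y^1,\dots,y^M$,
\begin{equation}
(\Pi_{y^1},\dots,\Pi_{y^M})\preceq\mG(y^i/\tau). \label{fixed}
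\end{equation}

Fix $c\in[0,1]$. Let $Q_i$ be the joint law under $\Pr_i$ of $(d,b_1,\dots,b_m)$, where $d=y-c\theta_i$. The vector $d$ is not a statistic. It serves only to define the family $Q$, whose marginals are the laws of $(b_1,\dots,b_m)$.

Under $Q_i$, $d\sim N((1-c)\theta_i,\sigma^2I_n)$. Given $d$ and the earlier draws, the next draw has law $\Pi_{d+c\theta_i}$, for a log-concave prior which does not depend on $i$. By (\ref{fixed}) and translation invariance, this conditional family is $\preceq\mG(c\theta_i/\tau)$. Applying Lemma 2 $m$ times shows that $Q$ is dominated by a Gaussian family with squared distances
\[
\left\{\frac{(1-c)^2}{\sigma^2}+\frac{mc^2}{\tau^2}\right\}\|\theta_i-\theta_j\|^2 .
\]
For $c=\tau^2/(\tau^2+m\sigma^2)$ the factor in braces equals $1/v$. Hence $Q\preceq\mG(\theta_i/\sqrt v)$. Discarding $d$ cannot increase $\Psi[\cdot]$. The two functions in (\ref{examples}) now give (\ref{main}) and the information bound.

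Under the flat prior, $X\bar b\sim N(\theta_i,vP_X)$. This is the law of the sufficient statistic $P_Xz$, and the stated rule is the Bayes rule based on it. So equality holds. \hfill$\Box$

\vspace{3mm}\noindent
{\it Proof of Corollary 1.} The laws of $b$ under $\beta$ and $\beta'$ are mutually absolutely continuous, so we may assume $0<q(\beta)<1$. Put $R(x)=\Phi(\Phi^{-1}(x)+\|X(\beta'-\beta)\|/\sqrt v)$ with $v=\sigma^2+\tau^2$. This is the Neyman-Pearson power function of the Gaussian problem, and it is concave and increasing. Theorem 1 with $M=2$ and $w_1/w_2=\lambda$ gives
\[
q(\beta')-\lambda q(\beta)\leq\max_x\{R(x)-\lambda x\}.
\]
Take $\lambda=R'(q(\beta))$, so that the maximum is at $x=q(\beta)$. \hfill$\Box$

\vspace{3mm}\noindent
{\it Proof of Proposition 1.} By sufficiency we may work in the column space of $X$, and by scaling we may take $\tau=1$. Let $K$ be the kernel and $Z$ be standard normal. For a Borel set $D$, the function
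\[
y\mapsto\nu_y(D)-EK(y+Z,D)
\]
is bounded and continuous. It has mean zero under $N(\theta,\sigma^2I)$ for every $\theta$, so it vanishes by completeness. Now let $\mu\mid Z\sim K(Z,\cdot)$, so that $\mu\sim\nu$. For all $u$ and $D$,
\[
E\big[1_D(\mu)e^{\ip uZ-\|u\|^2/2}\big]=\nu_u(D)=E\big[1_D(\mu)e^{\ip u\mu-\Lambda(u)}\big].
\]
Thus $E[e^{\ip u{Z-\mu}}\mid\mu]=e^{\|u\|^2/2-\Lambda(u)}$ is nonrandom for every $u$, and $Z-\mu$ is independent of $\mu$. If a sum of two independent vectors is normal, both are normal (Cram\'er, 1936). Hence $\nu$ is normal, and so are its tilts. \hfill$\Box$

\subsection*{Proofs for Sections 4 and 5}

Put $\ell=\sqrt{2\log p}$ and $\ell_s=\sqrt{2\log s}\leq\ell$. Let $x_j$ be the $j$th column of $X/\sqrt n$. The next two lemmas concern the observation
\[
z=\sum_j\alpha_jx_j+\epsilon,\qquad\epsilon\sim N(0,I_n),
\]
under the growth conditions of Section 4.

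\vspace{3mm}\noindent
{\bf Lemma 3.} {\it Let $S$ be uniform of size $s$, and let $\alpha_j=\alpha1\{j\in S\}$, where $0\leq\alpha\leq\ell+\ell_s-6\delta\ell$ for a fixed $\delta\in(0,1/12]$. Fix $k\geq1$ and suppose $s\geq2k-1$. Then the best selector based on $(X,z)$ equals $S$ with probability $O(p^{-k\delta^2/4})$.}

\vspace{2mm}\noindent
{\it Proof.} Data with a smaller $\alpha$ can be simulated by rescaling and adding noise. So we may assume $\alpha=\ell+\ell_s-6\delta\ell$, which lies in $[\ell/2,2\ell]$. Given $S$ and $\epsilon$, the variables $\xi_j=\sqrt n\ip{x_j}\epsilon/\|\epsilon\|$ are independent standard normal. Consider three events:
\begin{enumerate}
\item[(i)] $\|\epsilon\|\geq(1-\delta/2)\sqrt n$, and every entry of $X^TX/n-I$ is at most $\delta/(2k)$ in absolute value;
\item[(ii)] there is a set $S_+$ of $k$ indices outside $S$ with $\xi_j\geq(1-\delta)\ell$;
\item[(iii)] there is a set $S_-$ of $k$ indices in $S$ with $\xi_j\leq-\ell_s+\delta\ell$.
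\end{enumerate}
Call a probability negligible if it is smaller than every power of $1/p$. By Bernstein's inequality, (i) fails with probability $O(p^2e^{-c'n})$ for some $c'>0$. This is negligible because $\log p=o(n)$. The number of indices qualifying in (ii) is binomial, with mean at least $p^\delta$ for large $p$. So (ii) also fails with negligible probability.

For (iii), suppose first that $\ell_s\geq\delta\ell/2$. The number of qualifying indices is binomial with mean at least
\[
s\,\Phi(-\ell_s+\delta\ell/2)\geq c''\ell^{-1}\exp\left\{\frac{\ell_s^2-(\ell_s-\delta\ell/2)^2}{2}\right\}\geq c''\ell^{-1}p^{\delta^2/4},
\]
where $c''>0$ is a constant. So (iii) fails with negligible probability. If instead $\ell_s<\delta\ell/2$, each index in $S$ fails to qualify with probability at most $\Phi(-\delta\ell/2)\leq p^{-\delta^2/4}$. Failure of (iii) forces at least $k$ failures among any $2k-1$ given indices of $S$. This has probability at most $4^kp^{-k\delta^2/4}$.

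On the three events, put $g=\sum_{S_+}x_j-\sum_{S_-}x_j$. Then $\|g\|^2\leq2k(1+\delta)$ and
\[
\ip g\epsilon\geq k(1-\delta/2)(\ell+\ell_s-2\delta\ell)\geq k(\alpha+3\delta\ell).
\]
The log-likelihood ratio of $(S\setminus S_-)\cup S_+$ against $S$ is therefore
\[
\alpha\ip g\epsilon-\alpha^2\|g\|^2/2\geq k\alpha\delta(3\ell-\alpha)\geq k\delta\ell^2/2=k\delta\log p .
\]
So on these events the posterior probability of the true $S$, given $(X,z)$, is at most $p^{-k\delta}$. Conditioning on $(X,z)$ shows that a selector is correct while choosing a set of posterior probability at most $p^{-k\delta}$ with probability at most $p^{-k\delta}$. Adding the failure probabilities of (i)--(iii) completes the proof. \hfill$\Box$

\vspace{3mm}\noindent
{\bf Lemma 4.} {\it Let $(\alpha_j)$ have support $S$ of size $s$, with $\min_{j\in S}|\alpha_j|>\ell+\ell_s+3\delta\ell$ for a fixed $\delta>0$. Put $\lambda=(1+\delta)\ell$. With probability tending to one, uniformly in $(\alpha_j)$, the minimizer of $\frac12\|z-\sum_ju_jx_j\|^2+\lambda\|u\|_1$ is unique and has support $S$.}

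\vspace{2mm}\noindent
{\it Proof.} We use the primal-dual construction of Wainwright (2009). Let $A$ have columns $x_j$, $j\in S$. Put $\Gamma=A^TA$ and $\zeta=\mathrm{sign}(\alpha_S)$. Standard bounds on the singular values of a Gaussian matrix give $\|\Gamma^{-1}-I\|=O_P(\sqrt{s/n})$. Define
\[
u_S=\alpha_S+\Gamma^{-1}(A^T\epsilon-\lambda\zeta),\qquad r=z-Au_S=(I-A\Gamma^{-1}A^T)\epsilon+\lambda A\Gamma^{-1}\zeta .
\]
Then $A^Tr=\lambda\zeta$. By the Karush-Kuhn-Tucker conditions, it suffices to show that $|\ip{x_j}r|<\lambda$ for all $j\notin S$ and that $\mathrm{sign}(u_S)=\zeta$.

Since $s\log p=o(n)$, we have $\|r\|^2\leq\|\epsilon\|^2+\lambda^2s\|\Gamma^{-1}\|=n(1+o_P(1))$. Given $(A,\epsilon)$, each $\ip{x_j}r$ with $j\notin S$ is $N(0,\|r\|^2/n)$. A union bound gives the first requirement.

Given $A$, the entries of $\Gamma^{-1}A^T\epsilon$ are centred normal with variances at most $1+o_P(1)$. Their largest absolute value is therefore at most $\ell_s+\delta\ell$ with probability tending to one.

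Next consider $e=(\Gamma^{-1}-I)\zeta$. Its component along $\zeta$ has supremum norm at most $\|\Gamma^{-1}-I\|$. Its component orthogonal to $\zeta$ has length at most $\sqrt s\,\|\Gamma^{-1}-I\|$. By rotational invariance of the law of $\Gamma$, the direction of that component is uniform on the unit sphere of $\zeta^\perp$. The coordinates of such a direction are uniformly $O_P(\sqrt{\log(2s)/s})$. So $\|e\|_\infty=O_P(\sqrt{s\log(2s)/n})=o_P(1)$.

Combining these bounds, $\|u_S-\alpha_S\|_\infty\leq\ell_s+\delta\ell+(1+2\delta)\ell$ with probability tending to one. This gives the second requirement. None of the bounds depends on $(\alpha_j)$. \hfill$\Box$

\vspace{3mm}\noindent
{\it Proof of Theorem 2.} Put $v=\kappa\sigma^2$. Dividing an $N(X\beta,vI_n)$ observation by $\sqrt v$ gives the model above with $\alpha_j=\beta_j\sqrt{n/v}$, and
\[
\frac{a\sqrt{n/v}}{\ell+\ell_s}=\sqrt{\frac{n}{\kappa n^*}} .
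\]
For (a), apply Theorem 1 conditionally on $X$, with the $\binom ps$ equally weighted candidates. The probability in question is at most $E_XC(v)$, which is the optimal success probability in Lemma 3. The hypothesis of that lemma holds for some $\delta>0$ and all large $p$. Take $k=1$ in general, and $k$ arbitrarily large when $s\to\infty$.

For (b), given $X$, the vector $X\bar b$ is distributed as $P_Xz'$ with $z'\sim N(X\beta,vI_n)$. The lasso solutions for responses $P_Xz'$ and $z'$ coincide. After rescaling, the penalty $\gamma$ becomes $\gamma/\sqrt{nv}=(1+\delta)\ell$. Lemma 4 applies whenever $(1+3\delta)^2<\liminf n/(\kappa n^*)$. \hfill$\Box$

\vspace{3mm}\noindent
{\it Proof of Theorem 3.} Write $\Pi_{y,h}(db)\propto e^{-U_h(b)}db$, with
\[
U_h(b)=\frac{\|P_Xy-Xb\|^2}{2\tau^2}+\sum_k\lambda_kV_k(b).
\]
Put $\eta=p^{-2}$, and round each entry of $h$ down to an integer power of $1+\eta$, obtaining $h'$. On the event in the statement, $h'$ lies in a fixed grid of $O(p^{3K+3})$ points, all of which have $\tau\geq\tau_0$. Also $U_{h'}\leq U_h\leq(1+\eta)U_{h'}$.

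For convex $U$ we have $(1+\eta)U(x/(1+\eta))\leq U(x)+\eta U(0)$. A change of variables then gives
\[
\int e^{-(1+\eta)U}\geq(1+\eta)^{-p}e^{-\eta U(0)}\int e^{-U}.
\]
Consequently
\[
\frac{d\Pi_{y,h}}{d\Pi_{y,h'}}\leq\frac{\int e^{-U_{h'}}}{\int e^{-(1+\eta)U_{h'}}}\leq(1+\eta)^p\exp\left(\frac{\eta\|P_Xy\|^2}{2\tau_0^2}\right).
\]
Since $n=O(n^*)$, we have $E\|P_Xy\|^2\leq p\sigma^2+nsa^2=O(p\log p)$. So the density ratio is at most $2$ with probability tending to one. Summing over the grid,
\[
\Pr\{S\in\mL(b)\}\leq o(1)+2\sum_{h'}E\,\Pi_{y,h'}\{S\in\mL(b)\}.
\]
For fixed $h'$, each position in the list defines a rule. By Theorem 1 and the monotonicity of $C$, each summand is at most $p^LE_XC(\sigma^2+\tau_0^2)$. Lemma 3 shows that this is smaller than every power of $1/p$. \hfill$\Box$

\subsection*{Proof of Theorem 4}

Put $t=\sqrt nJ^{1/2}(b-\beta^0)$ and
\[
\Delta_n=n^{-1/2}J^{-1/2}\sum_lx_l\{y_l-H'(x_l^T\beta^0)\}.
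\]
Up to a term free of $b$, the log-likelihood is $\ip{\Delta_n}t-R_n(t)$, where $R_n$ is nonrandom and convex. By local asymptotic normality, the laws $\Pr_i$ are contiguous to the law under $\beta^0$. Under $\Pr_i$, $\Delta_n$ converges in distribution to $N(J^{1/2}t_i,I)$.

Fix $\rho\in(0,1)$. As the covariates are bounded, there is $\delta>0$ such that $\nabla^2R_n\geq\rho I$ on $\{\|b-\beta^0\|\leq\delta\}$ for all large $n$. By consistency and contiguity, restricting the prior to this ball changes the posterior by $o_P(1)$ in total variation under each $\Pr_i$. The restricted posterior is proportional to
\[
\exp\left(-\frac{\|\Delta_n-\rho t\|^2}{2\rho}\right)
\]
times a nonrandom log-concave measure. For the parameter $\rho t$, it therefore has the form (\ref{post}), with design $I$, data $\Delta_n$ and $\tau^2=\rho$. This formula defines a posterior for every value $\Delta\in\R^p$ of the data.

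Let $f_{n,i}(\Delta)$ be the probability of $\{T_n=i\}$ under that posterior. Its gradient is the posterior covariance of $1\{T_n=i\}$ and $t$, which has norm at most $\rho^{-1/2}$. The functions $f_{n,i}$ are thus uniformly bounded and uniformly Lipschitz. Weak convergence then gives
\[
E_if_{n,i}(\Delta_n)-Ef_{n,i}(J^{1/2}t_i+Z)\to0,\qquad Z\sim N(0,I).
\]
By Theorem 1, $\sum_iw_iEf_{n,i}(J^{1/2}t_i+Z)\leq C(1+\rho)$, where $C$ is computed with $\theta_i=J^{1/2}t_i$. Let $\rho\to1$ and use the continuity of $C$. \hfill$\Box$

\section*{References}

\bib Aishwarya, G. and Li, D. (2024). The Kneser--Poulsen phenomena for entropy. arXiv:2409.03664.

\bib Bondell, H.D. and Reich, B.J. (2012). Consistent high-dimensional Bayesian variable selection via penalized credible regions. {\it J. Amer. Statist. Assoc.}, 107, 1610--1624.

\bib Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.}, 22, 366--389.

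\bib Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. {\it Ann. Statist.}, 43, 1986--2018.

\bib Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. {\it Math. Z.}, 41, 405--414.

\bib Dupuis, J.A. and Robert, C.P. (2003). Variable selection in qualitative models via an entropic explanatory power. {\it J. Statist. Plan. Inf.}, 111, 77--94.

\bib El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. {\it IEEE Trans. Inform. Theory}, 68, 7423--7426.

\bib Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\it Geom. Funct. Anal.}, 23, 532--569.

\bib Foulds, J., Geumlek, J., Welling, M. and Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. arXiv:1603.07294.

\bib Genovese, C.R., Jin, J., Wasserman, L. and Yao, Z. (2012). A comparison of the lasso and marginal regression. {\it J. Mach. Learn. Res.}, 13, 2107--2143.

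\bib Gopi, S., Lee, Y.T. and Liu, D. (2022). Private convex optimization via exponential mechanism. arXiv:2203.00263.

\bib Goutis, C. and Robert, C.P. (1998). Model choice in generalised linear models: a Bayesian approach via Kullback-Leibler projections. {\it Biometrika}, 85, 29--37.

\bib Hahn, P.R. and Carvalho, C.M. (2015). Decoupling shrinkage and selection in Bayesian linear models: a posterior summary perspective. {\it J. Amer. Statist. Assoc.}, 110, 435--448.

\bib McLatchie, Y., R\"ognvaldsson, S., Weber, F. and Vehtari, A. (2025). Advances in projection predictive inference. {\it Statistical Science}, 40. arXiv:2306.15581.

\bib Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

\bib Ndaoud, M. and Tsybakov, A.B. (2020). Optimal variable selection and adaptive noisy compressed sensing. {\it IEEE Trans. Inform. Theory}, 66, 2517--2532.

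\bib Nott, D.J. and Leng, C. (2009). Bayesian projection approaches to variable selection and exploring model uncertainty. arXiv:0901.4605.

\bib Pal, S. and Ghosal, S. (2024a). Coverage of credible sets for regression under variable selection. arXiv:2406.13938.

\bib Pal, S. and Ghosal, S. (2024b). Bayesian high-dimensional linear regression with sparse projection-posterior. arXiv:2410.16577.

\bib Park, T. and Casella, G. (2008). The Bayesian lasso. {\it J. Amer. Statist. Assoc.}, 103, 681--686.

\bib Paul, D., Bair, E., Hastie, T. and Tibshirani, R. (2008). ``Preconditioning'' for feature selection and regression in high-dimensional problems. {\it Ann. Statist.}, 36, 1595--1618.

\bib Piironen, J., Paasiniemi, M. and Vehtari, A. (2020). Projective inference in high-dimensional problems: prediction and feature selection. {\it Electron. J. Statist.}, 14, 2155--2197.

\bib Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)}, 34, 335--343.

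\bib Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\it Bell System Tech. J.}, 41, 463--501.

\bib Wainwright, M.J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (lasso). {\it IEEE Trans. Inform. Theory}, 55, 2183--2202.

\bib Wang, Y.-X., Fienberg, S.E. and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. arXiv:1502.07645.

\end{document}
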